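# Worst-case convergence rates of the inner-outer approximation algorithm for convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inner-Outer Approximation (IOA) algorithm solves convex Semi-Infinite Programming (SIP) problems with a nonconvex quadratic lower level, and produces a feasible point at every iteration. It is known to converge, even with an inexact separation oracle. We determine how fast. If the objective is $\sigma$-strongly convex and the proximal parameter is $\mu$, the worst-case error over all dimensions after $k$ oracle calls is
$$\Theta(k^{-\beta}),\qquad \beta=\frac{2}{\pi}\arccos\frac{\mu}{\mu+\sigma}.$$
Thus, for every fixed $\mu>0$, the algorithm is slower in the worst case than the Cutting-Planes (CP) algorithm, whose rate is $O(1/k)$. A logarithmic decrease of $\mu$ recovers the rate $O(1/k)$ with feasible iterates. Without strong convexity, the worst-case number of calls for accuracy $\varepsilon$ in dimension $m$ lies between $\Omega(\varepsilon^{-(m-4)})$ and $O(\varepsilon^{-m})$.

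**Keywords:** Semi-Infinite Programming, Inner-Outer Approximation, Inexact Oracle, Worst-case complexity

## 1 Introduction

A Semi-Infinite Programming (SIP) problem asks for the best vector satisfying a continuously indexed family of inequalities. We study the problem
$$\min_{x\in\mathcal X}\ F(x)\quad\text{s.t.}\quad G(x,y)\le 0\quad\forall y\in\mathcal Y, \tag{SIP}$$
where $\mathcal X\subset\mathbb R^m$ and $\mathcal Y$ are non-empty compact sets, and $F$ and $G$ are continuous. We write $F^*$ for its value and $x^*$ for an optimal solution. Computing $\phi(x)=\max_{y\in\mathcal Y}G(x,y)$ is the *separation problem*, or *lower level*.

**Assumption 1.** The set $\mathcal X$ and the function $F$ are convex, and each function $G(\cdot,y)$ is affine.

The lower level may be nonconvex. Following Oustry and Cerulli [1], we access it through a *$\delta$-oracle*, with $\delta\in[0,1)$. Given $x\in\mathcal X$, this oracle returns $y\in\mathcal Y$ and $v\in\mathbb R$ with
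$$\phi(x)-\delta|\phi(x)|\le G(x,y)\le\phi(x)\le v\le\phi(x)+\delta|\phi(x)|. \tag{1}$$

The Cutting-Planes (CP) algorithm [3, 4] uses the points $y$ to shrink an outer approximation of the feasible set. For a strongly convex objective it converges in $O(1/k)$ [1, 2], but its iterates are infeasible. The Inner-Outer Approximation (IOA) algorithm of Cerulli, Oustry, D'Ambrosio and Liberti [2] also uses the bounds $v$, which enlarge an inner approximation defined by Semidefinite Programming (SDP). It optimizes over both sets at once and couples the two points by a proximal term. In [1], it is shown to converge with a $\delta$-oracle when the lower level is a Quadratically Constrained Quadratic Programming (QCQP) problem. Neither paper gives a rate for it, and we know of no later one.

Other SIP methods that produce feasible points from approximate lower-level solutions come with finite termination guarantees [5, 6]. A local rate is known for an adaptive discretization method [7], and global rates are known for first-order methods [8, 9]. Without strong convexity, outer approximation can take exponentially many steps, as shown by Nemirovski's example [10, Sect. XV.1.1] and by [11].

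Less is known when two approximations change at the same time. Bertsekas and Yu [12] prove the convergence of schemes that combine inner and outer linearization. For a variant of the double oracle method, [13] gives iteration bounds that are exponential in combinatorial dimensions of the game. For a different method, the Frank–Wolfe iteration on strongly monotone variational inequalities, a rate exponent depending on the condition number is announced in [14, Sect. 1.6]. The difficulty with the IOA algorithm is that outer updates raise the value of its master problem while inner updates lower it. The monotonicity on which the CP analysis rests is therefore lost.

This paper makes three contributions.

1. For a $\sigma$-strongly convex objective and a constant proximal parameter $\mu$, we prove a dimension-free rate $O(k^{-\beta})$, with $\beta=\frac2\pi\arccos\frac{\mu}{\mu+\sigma}$, for every $\delta$-oracle (Theorem 1). This rate is attained, up to a constant factor, with an exact oracle (Theorem 2).
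2. We give a rule for the proximal parameter that requires no problem constant and yields the rate $O(1/k)$ (Corollary 1).
3. Without strong convexity, we show that the worst-case number of calls is $\varepsilon^{-m+O(1)}$ (Theorems 3 and 4). This is roughly the square of the bound for the CP algorithm.

Several tools are borrowed. The upper bound applies a multiplier of Zames–Falb type [15, 16], forward in time to the outer iterates and backward in time to the inner ones. The matching example uses power weights on the circle, as do Babenko's conditional bases [17] and the Helson–Szegő theory [18]. Section 4 uses Dudley's covering idea [19] and the sphere packing from Nemirovski's example. Notation and the proofs of the lemmas are in Appendix A.

## 2 Convergence rate for the IOA algorithm with a strongly convex objective

Subsection 2.1 recalls the algorithm and bounds its gap in terms of the distance between consecutive iterates. Subsection 2.2 controls these distances, and Subsection 2.3 derives the rate.

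### 2.1 The IOA algorithm with inexact oracle

For a vector $y$, let $W_y=\binom y1\binom y1^{\top}$.

**Assumption 2.** We have $G(x,y)=\langle\mathcal Q(x),W_y\rangle$ for an affine symmetric-matrix map $\mathcal Q$. Moreover, $\mathcal Y=\{y:\langle\mathcal Q^j,W_y\rangle\le0\ \forall j\}$ for finitely many symmetric matrices $\mathcal Q^j$, and a radius $r$ with $\mathcal Y\subset B(0,r)$ is given.

In [1] the dependence on $x$ is linear. The affine case reduces to it by appending a coordinate fixed to $1$.

The Shor relaxation of $\mathcal Y$ is the set $\mathcal S$ of matrices $W\succeq0$ with last diagonal entry $1$, $\operatorname{Tr}W\le1+r^2$, and $\langle\mathcal Q^j,W\rangle\le0$ for all $j$. Suppose that the oracle has returned $(y^\ell,v_\ell)$ at $x^\ell$ for $0\le \ell<k$. We define
$$\phi^k(x)=\max\{\langle\mathcal Q(x),W\rangle:\ W\in\mathcal S,\ \langle\mathcal Q(x^\ell),W\rangle\le v_\ell\ \ \forall\ell<k\},$$
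$$\mathcal O_k=\{x\in\mathcal X: G(x,y^\ell)\le0\ \ \forall \ell<k\},\qquad \mathcal I_k=\{x\in\mathcal X:\phi^k(x)\le0\}.$$
In [1], the constraint $\phi^k(x)\le 0$ is implemented through SDP duality.

The functions $\phi^k$ are convex and satisfy $\phi\le\phi^{k+1}\le\phi^k$ and $\phi^{k+1}(x^k)\le v_k$. Hence the sets above are convex and compact, and
$$\mathcal I_k\subset\mathcal I_{k+1}\subset\{x\in\mathcal X:\phi(x)\le0\}\subset\mathcal O_{k+1}\subset\mathcal O_k .$$

> **Algorithm 1** (IOA algorithm [1, Alg. 2]). For $k=0,1,2,\dots$
>
> 1. Choose $\mu_k>0$, and let $(x^k,\hat x^k)$ minimize $F(x)+F(\hat x)+\frac{\mu_k}2\|x-\hat x\|^2$ over $\mathcal O_k\times\mathcal I_k$.
> 2. Call the $\delta$-oracle at $x^k$ to obtain $(y^k,v_k)$.

We omit the stopping rule and the preliminary optimality test of [1], which do not alter the iterates. That test requires strict concavity in $y$, so it fails on all our examples. The next assumption names the constants in the hypotheses under which [1] proves convergence.

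**Assumption 3.** We have $\operatorname{diam}\mathcal X\le D$, the function $F$ is $C_F$-Lipschitz on $\mathcal X$, and $\|\nabla_xG(x,y)\|\le R$ for $y\in\mathcal Y$. Some $x^S\in\mathcal X$ satisfies $\phi^0(x^S)\le-c<0$.

Decreasing $c$ if necessary, we take $c\le DR$. We set
$$K=\frac{1+\delta}{1-\delta}\,\frac{C_FDR}{c}\ \ge C_F,\qquad U_k=\min_{\mathcal I_k}F,\qquad L_k=\min_{\mathcal O_k}F,\qquad\Gamma_k=U_k-L_k .$$
Then $L_k\le F^*\le U_k$, and the *certified gap* $\Gamma_k$ is non-increasing.

**Assumption 4.** The function $F$ is $\sigma$-strongly convex on $\mathcal X$, with $\sigma>0$.

To a proximal parameter $\mu$ we associate
$$\kappa=1+\frac\mu\sigma,\qquad\rho=\frac{\mu}{\mu+\sigma},\qquad\beta=\frac2\pi\arccos\rho\in(0,1).$$

**Lemma 1.** *Under Assumptions 1–4, the following hold at every iteration $k$, with $\mu=\mu_k$.*

*(a) We have $F(x^k)+\frac\mu2\|x^k-\hat x^k\|^2\le U_k$ and $F(\hat x^k)\le2U_k-F(x^k)$. In particular, $\frac\mu2\|x^k-\hat x^k\|^2\le\Gamma_k$ and $F(\hat x^k)-L_k\le2\Gamma_k$.*

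*(b) We have $U_{k+1}-F(x^k)\le(1+\delta)\frac{C_FD}{c}\phi(x^k)^+\le K\|x^{k+1}-x^k\|$.*

*(c) For all $x\in\mathcal O_k$ and $\hat x\in\mathcal I_k$,*
$$F(x)-F(x^k)\ge\mu\langle\hat x^k-x^k,x-x^k\rangle+\tfrac\sigma2\|x-x^k\|^2, \tag{2}$$
$$F(\hat x)-F(\hat x^k)\ge\mu\langle x^k-\hat x^k,\hat x-\hat x^k\rangle+\tfrac\sigma2\|\hat x-\hat x^k\|^2. \tag{3}$$

*(d) We have $\Gamma_k/\kappa\le U_k-U_{k+1}+K\|x^{k+1}-x^k\|$ and $\Gamma_k\le2K^2/\sigma$.*

*Without Assumption 4, parts (a)–(c) hold with $\sigma=0$.*

*Proof.* See Appendix A.2. ∎

### 2.2 Bounding the movement of the iterates

Inequality (2) compares an outer iterate with every later one, and inequality (3) compares an inner iterate with every earlier one. We use these comparisons at all time lags $s$ simultaneously. The next lemma combines them, and is the origin of the exponent $\beta$.

**Lemma 2.** *Let $\rho\in(0,1)$ and $\beta=\frac2\pi\arccos\rho$. For finitely supported sequences $(u_j)_{j\in\mathbb Z}$ and $(w_j)_{j\in\mathbb Z}$ in $\mathbb R^m$, define*
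$$Q_s=\sum_{j\in\mathbb Z}\Big(\tfrac12\|u_{j+s}-u_j\|^2+\tfrac12\|w_{j+s}-w_j\|^2+2\rho\langle w_j,u_{j+s}-u_j\rangle\Big).$$
*Let $B\ge0$ and let $N\ge1$ be an integer. If $Q_s\le B\min\{s,N\}$ for all integers $s\ge1$, then*
$$\sum_{j\in\mathbb Z}\|u_{j+1}-u_j\|^2\le\frac{18B}{1-\rho}\,N^{1-\beta}.$$

*Proof.* See Appendix A.3. ∎

**Proposition 1.** *Under Assumptions 1–4, suppose that $\mu_k=\mu$ for all $k\in J=\{k_0,\dots,k_0+N-1\}$. Then*
$$\sum_{k=k_0}^{k_0+N-2}\|x^{k+1}-x^k\|^2\le\frac{162\sqrt\kappa}{\sigma}\,N^{1-\beta}\,\Gamma_{k_0}.$$

*Proof.* For $j\in J$, let $u_j=x^j-x^*$, $w_j=\hat x^j-x^*$ and $h_j=F(x^j)-F(\hat x^j)$. For $j\in\mathbb Z\setminus J$, set all three to zero. For integers $j<k$, define
$$E(j,k)=\tfrac\sigma2\big(\|u_k-u_j\|^2+\|w_k-w_j\|^2\big)+\mu\langle w_j-u_j,u_k-u_j\rangle+\mu\langle u_k-w_k,w_j-w_k\rangle+h_j-h_k .$$
This quantity vanishes if $j,k\notin J$. There are three other cases.

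*Case $j,k\in J$.* We have $x^k\in\mathcal O_j$ and $\hat x^j\in\mathcal I_k$. Adding (2) at iteration $j$ and (3) at iteration $k$ gives $E(j,k)\le0$.

*Case $j\in J$, $k\notin J$.* Inequality (2) with $x=x^*$ gives $E(j,k)\le F^*-F(\hat x^j)+\frac\sigma2\|w_j\|^2$. This is at most $0$, because $\hat x^j$ is feasible and $F$ is strongly convex.

*Case $j\notin J$, $k\in J$.* Here
$$E(j,k)=\tfrac\sigma2\|u_k\|^2+\tfrac\sigma2\|w_k\|^2+\mu\langle w_k-u_k,w_k\rangle+\big(F(\hat x^k)-F(x^k)\big).$$
The points $x^k$ and $x^*$ lie in $\mathcal O_k$ and have objective value at most $U_k$. Both are therefore within $\sqrt{2\Gamma_k/\sigma}$ of the minimizer of $F$ on $\mathcal O_k$, and the first term is at most $4\Gamma_k$. By Lemma 1(a), the second term is at most $F(\hat x^k)-F^*\le2\Gamma_k$, and the fourth is at most $2\Gamma_k$. The third is at most $\mu\sqrt{2\Gamma_k/\mu}\sqrt{4\Gamma_k/\sigma}$. Thus
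$$E(j,k)\le\big(8+\sqrt{8\mu/\sigma}\big)\Gamma_k\le9\sqrt\kappa\,\Gamma_{k_0}.$$

We now fix $s\ge1$ and sum $E(j,j+s)$ over $j\in\mathbb Z$. The terms $h_j$ cancel, and shifting indices gives
$$\sum_j\langle u_j,u_j-u_{j+s}\rangle=\tfrac12\sum_j\|u_{j+s}-u_j\|^2,\qquad\sum_j\langle w_{j+s},w_{j+s}-w_j\rangle=\tfrac12\sum_j\|w_{j+s}-w_j\|^2,$$
$$\sum_j\langle u_{j+s},w_j-w_{j+s}\rangle=\sum_j\langle w_j,u_{j+s}-u_j\rangle .$$
Hence $\sum_jE(j,j+s)=(\sigma+\mu)Q_s$. Exactly $\min\{s,N\}$ terms of this sum belong to the third case. Lemma 2 therefore applies with $B=9\sqrt\kappa\,\Gamma_{k_0}/(\sigma+\mu)$. The claim follows since $(\sigma+\mu)(1-\rho)=\sigma$. ∎

### 2.3 Convergence rate and choice of the proximal parameter

**Theorem 1.** *Under Assumptions 1–4, if $\mu_k=\mu$ for all $k$, then the feasible iterates of Algorithm 1 satisfy, for every $k\ge1$,*
$$\tfrac12\big(F(\hat x^k)-F^*\big)\le\Gamma_k\le\frac{3600\,\kappa^{5/2}K^2}{\sigma}\;k^{-\beta}.$$

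*Proof.* Let $A=441\kappa^{5/2}K^2/\sigma$. We first show that, in the situation of Proposition 1,
$$\Gamma_{k_0+N}\le\sqrt{A\,N^{-\beta}\,\Gamma_{k_0}}. \tag{4}$$
For $N=1$ this follows from $\Gamma_{k_0+1}\le\Gamma_{k_0}\le A$. For $N\ge2$, we sum Lemma 1(d) over $k=k_0,\dots,k_0+N-2$. The differences $U_k-U_{k+1}$ add up to at most $\Gamma_{k_0}$. The Cauchy–Schwarz inequality and Proposition 1 then give
$$\frac{N-1}{\kappa}\,\Gamma_{k_0+N}\le\Gamma_{k_0}+K\sqrt{162\sqrt\kappa\,(N-1)N^{1-\beta}\,\Gamma_{k_0}/\sigma}.$$
Since $N-1\ge N/2$,
$$\Gamma_{k_0+N}\le\frac{2\kappa\Gamma_{k_0}}N+18\,\kappa^{5/4}K\sqrt{N^{-\beta}\Gamma_{k_0}/\sigma}.$$
As $\Gamma_{k_0}\le2K^2/\sigma$, the first term is at most $3\kappa^{5/4}K\sqrt{N^{-\beta}\Gamma_{k_0}/\sigma}$. This proves (4).

Next we show by induction that $\Gamma_{2^j}\le4A\,2^{-j\beta}$. This holds for $j=0$. If it holds for $j$, then (4) with $k_0=N=2^j$ gives
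$$\Gamma_{2^{j+1}}\le2A\,2^{-j\beta}\le4A\,2^{-(j+1)\beta}.$$
By monotonicity, $\Gamma_k\le8Ak^{-\beta}$ for all $k\ge1$. The bound on $F(\hat x^k)$ is Lemma 1(a). ∎

The oracle's inexactness affects only the constant, whereas the proximal parameter changes the exponent. For $\mu=\sigma$ we have $\beta=2/3$, and for $\mu=100\sigma$ we have $\beta\approx0.09$. As $\mu/\sigma\to\infty$, $\beta\sim\frac2\pi\sqrt{2\sigma/\mu}$. A slow decrease of $\mu_k$ removes this loss.

**Corollary 1.** *Under Assumptions 1–4, choose any $\mu_0>0$ and set $\mu_k=\mu_0/(j+1)$ for $2^j\le k<2^{j+1}$. Then, for every $k\ge1$,*
$$\tfrac12\big(F(\hat x^k)-F^*\big)\le\Gamma_k\le3600\cdot2^{\mu_0/\sigma}\Big(1+\frac{\mu_0}\sigma\Big)^{5/2}\frac{K^2}{\sigma k}.$$

*Proof.* On the $j$-th block, of length $N=2^j$, we have $1-\beta=\frac2\pi\arcsin\rho\le\rho\le\frac{\mu_0}{\sigma(j+1)}$. Hence $N^{-\beta}\le2^{\mu_0/\sigma}/N$. Inequality (4) thus holds on every block with $\beta$ replaced by $1$ and $A$ by $441\cdot2^{\mu_0/\sigma}(1+\mu_0/\sigma)^{5/2}K^2/\sigma$. The same induction concludes. ∎

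## 3 Tightness of the convergence rate

We now construct instances on which Theorem 1 is attained. Subsection 3.1 shows how to prescribe the SDP relaxation of a lower level, and Subsection 3.2 builds the instances.

### 3.1 QCQP lower levels with a prescribed SDP relaxation

In the next lemma, $\mathcal G$ lists the true constraints. The functions in $\mathcal A\setminus\mathcal G$ are additional constraints that appear only in the SDP restriction.

**Lemma 3.** *Let $\mathcal G\subset\mathcal A$ be non-empty finite sets of affine functions on $\mathbb R^m$. There exist $G$ and $\mathcal Y$ satisfying Assumption 2, with $G$ linear in $y$, such that $\{G(\cdot,y):y\in\mathcal Y\}=\operatorname{conv}\mathcal G$ and $\phi^0=\max_{a\in\mathcal A}a$. Moreover, in any run of Algorithm 1:*

*(a) If $a\in\mathcal A$ and $a(x^\ell)\le v_\ell$ for all $\ell<k$, then $a\le0$ on $\mathcal I_k$.*

*(b) Let $k\ge1$, $x\in\mathcal X$ and $\zeta\ge0$. If $a(x)\le\zeta\,\big(a(x^{k-1})-v_{k-1}\big)$ for all $a\in\mathcal A$, then $x\in\mathcal I_k$.*

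*Proof.* See Appendix A.4. ∎

### 3.2 A family of worst-case instances

We need two sequences for which the comparisons used in Proposition 1 are equalities. Their steps must also be large enough to be produced by cuts of bounded slope.

**Lemma 4.** *Let $\rho\in(0,1)$ and $\beta=\frac2\pi\arccos\rho$. There is $M\ge1$, depending only on $\rho$, such that for every $n\ge2$ there are vectors $u_0,\dots,u_n$, $w_0,\dots,w_n$ and $\xi_1,\dots,\xi_n$ in $\mathbb R^{2n}$ with the following properties.*

*(a) $\langle u_k-\rho w_k,u_\ell-u_k\rangle=0$ for $\ell\ge k$, and $\langle w_k-\rho u_k,w_\ell-w_k\rangle=0$ for $\ell\le k$.*

*(b) $\|u_k\|,\|w_k\|\le Mn^{\beta/2}$ and $\|\xi_i\|\le M$.*

*(c) $\langle\xi_i,u_k\rangle=\mathbf 1_{\{i\le k\}}+\frac{\rho^2}{1-\rho^2}$ and $\langle\xi_i,w_k\rangle=\frac{\rho}{1-\rho^2}$.*

*(d) The $2n$ increments $u_k-u_{k-1}$ and $w_k-w_{k-1}$ form a basis of $\mathbb R^{2n}$.*

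*Proof.* See Appendix A.5. ∎

**Theorem 2.** *Let $\sigma,\mu>0$. There is $c_\rho>0$, depending only on $\mu/\sigma$, with the following property. For every $n\ge2$, there is an instance in dimension $m=2n+2$, satisfying Assumptions 1–4 with $D=2$, $C_F=3\sigma$, $R=4$ and $c=1/2$, on which Algorithm 1 with $\mu_k=\mu$ and an exact oracle satisfies*
$$F(\hat x^k)-F^*\ge U_k-F^*\ge c_\rho\,\sigma\,n^{-\beta}\qquad\forall k\le n.$$
*All master and separation problems with index $k<n$ have unique solutions.*

*Proof.* Dividing $F$ and $\mu$ by $\sigma$ does not change the iterates, so we take $\sigma=1$ and $\kappa=1+\mu$.

**The instance.** We take the vectors of Lemma 4 and set
$$h=\frac{1}{16\kappa M^4n^\beta},$$
so that $\kappa h\le1/16$. We write $x=(u,t,t')\in\mathbb R^{2n}\times\mathbb R\times\mathbb R$, and define
$$z_k=(Mh\,u_k,0,0),\qquad\hat z_k=(Mh\,w_k,h,0)\quad(0\le k\le n),\qquad x^S=(0,0,1).$$
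These $2n+3$ points are affinely independent by Lemma 4(d). Let $\mathcal X$ be the simplex they span. Their $u$-components have squared norm at most $M^4h^2n^\beta\le h/16$, so $\mathcal X$ lies in the unit ball. For $1\le i\le n$, we set $\theta_i=2-i/n$ and
$$F(x)=\tfrac12\|x\|^2+t+t',\qquad g_i(x)=\frac h{1-\rho^2}-\frac{\langle\xi_i,u\rangle}M-t-t' .$$
Lemma 4(c) gives the first row of Table 1. For $0\le k\le n$, we define $a_k$ as the affine function with the vertex values in the second row.

| | $z_\ell,\ \ell<k$ | $z_\ell,\ \ell\ge k$ | $\hat z_\ell,\ \ell\le k$ | $\hat z_\ell,\ \ell>k$ | $x^S$ |
|---|---|---|---|---|---|
| $g_k=$ | $h$ | $0$ | $-\frac{\rho h}{1+\rho}$ | $-\frac{\rho h}{1+\rho}$ | $\frac h{1-\rho^2}-1$ |
| $a_k=$ | $\theta_{\ell+1}h$ | $(2+\frac4\rho)h$ | $0$ | $h$ | $-\frac12$ |
| $A_k\ge$ | $-\frac h4$ | $0$ | $\frac h2$ | $\frac h2$ | $\frac12$ |
| $B_k\ge$ | $-\frac{3h}2$ | $-\frac{3h}2$ | $0$ | $-\frac h4$ | $\frac34$ |

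*Table 1. Values at the vertices of $\mathcal X$. The functions $A_k$ and $B_k$ are defined below.*

We apply Lemma 3 with $\mathcal G=\{\theta_1g_1,\dots,\theta_ng_n\}$ and $\mathcal A=\mathcal G\cup\{a_0,\dots,a_n\}$. We have $\|\nabla F\|\le1+\sqrt2$ on $\mathcal X$ and $\|\nabla(\theta_ig_i)\|\le2\sqrt3$. Every $a\in\mathcal A$ satisfies $a(x^S)\le-1/2$, since $1/(1-\rho^2)\le\kappa$. The stated constants are thus valid.

**Linearization of the master problem.** Let $H(x,\hat x)$ be the master objective. At $(z_k,\hat z_k)$,
$$\nabla_xH=\big(\kappa Mh(u_k-\rho w_k),\,1-\mu h,\,1\big),\qquad\nabla_{\hat x}H=\big(\kappa Mh(w_k-\rho u_k),\,1+\kappa h,\,1\big).$$
Let $A_k(x)=\langle\nabla_xH,x-z_k\rangle$ and $B_k(x)=\langle\nabla_{\hat x}H,x-\hat z_k\rangle$. At any vertex, the $u$-components contribute at most $4\kappa M^4h^2n^\beta=h/4$ in absolute value to either function. By Lemma 4(a), they contribute zero to $A_k(z_\ell)$ for $\ell\ge k$ and to $B_k(\hat z_\ell)$ for $\ell\le k$. Together with $\kappa h\le1/16$, this gives the last two rows of Table 1. Checking each vertex, we obtain, on all of $\mathcal X$,
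$$A_0\ge0,\qquad A_k+\tfrac12g_k\ge0\ \ (k\ge1),\qquad B_k+\tfrac32a_k\ge0,\qquad t+t'+a_k\ge h. \tag{5}$$

**Induction.** We show that $(x^k,\hat x^k)=(z_k,\hat z_k)$ for $k\le n$. Suppose this holds at all iterations $\ell<k$. Since the $\theta_i$ decrease, the unique most violated constraint at $z_\ell$ is $\theta_{\ell+1}g_{\ell+1}$, and $v_\ell=\theta_{\ell+1}h$. Hence $\mathcal O_k=\{x\in\mathcal X:g_1(x),\dots,g_k(x)\le0\}$. This set contains $z_k$, and $A_k\ge0$ on it by (5).

We have $a_k(z_\ell)=v_\ell$ for $\ell<k$. By Lemma 3(a), $a_k\le0$ on $\mathcal I_k$, and so $B_k\ge0$ on $\mathcal I_k$.

It remains to check that $\hat z_k\in\mathcal I_k$. For $k=0$, every $a\in\mathcal A$ satisfies $a(\hat z_0)\le0$. For $k\ge1$, we verify the inequality of Lemma 3(b) with $\zeta=\rho/4$, using $v_{k-1}\le2h$:

- For $a\in\mathcal G$, the left side is at most $-\rho h/2$ and the right side is at least $-\rho h/2$.
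- For $a=a_j$ with $j\ge k$, both sides are $0$.
- For $a=a_j$ with $j<k$, the left side is $h$ and the right side is at least $h$.

Thus $(z_k,\hat z_k)$ is feasible for the master problem and satisfies its first-order optimality condition. As $H$ is strongly convex, it is the unique solution.

**The gap.** For $k\le n$ we have $a_k\le0$ on $\mathcal I_k$, so the last inequality of (5) gives $U_k\ge h$. The point $z_n$ is feasible, so $F^*\le F(z_n)\le h/32$. The theorem follows with $c_\rho=1/(32\kappa M^4)$. ∎

These instances have $K=48\sigma$ for $\delta=0$. Theorems 1 and 2 therefore agree up to a factor that depends only on $\mu/\sigma$.

## 4 IOA algorithm without strong convexity

The convergence theorem of [1] does not use Assumption 4. We now quantify it in that generality. Subsection 4.1 gives a bound that depends on the dimension, and Subsection 4.2 shows that it is nearly attained with a linear objective.

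### 4.1 An upper bound on the number of oracle calls

In this subsection, implied constants depend only on $m$, $\delta$, $D$, $C_F$, $R$, $c$ and an upper bound $\bar\mu$ on the parameters $\mu_k$.

**Lemma 5.** *Under Assumptions 1–3, for every $\eta>0$, at most $O(\eta^{-m/2})$ iterations satisfy $\phi(x^k)>\eta$.*

*Proof.* See Appendix A.6. ∎

**Theorem 3.** *Under Assumptions 1–3, let $m\ge2$ and $\mu_k\le\bar\mu$ for all $k$. For every $\varepsilon\in(0,1)$, some iteration $k=O(\varepsilon^{-m})$ satisfies $F(\hat x^k)-F^*\le\varepsilon$.*

*Proof.* At most $C_FD/\varepsilon^2$ iterations have $U_k-U_{k+1}>\varepsilon^2$. By Lemma 5, some $k=O(\varepsilon^{-m})$ therefore satisfies both $U_k-U_{k+1}\le\varepsilon^2$ and $\phi(x^k)\le\varepsilon^2$. For this $k$, Lemma 1(b) gives $\Delta:=U_k-F(x^k)=O(\varepsilon^2)$. Lemma 1(a) and (2) with $x=x^*$ yield
$$F(\hat x^k)-F^*\le2\Delta+F(x^k)-F^*\le2\Delta+\mu_kD\|x^k-\hat x^k\|\le2\Delta+D\sqrt{2\bar\mu\Delta}=O(\varepsilon).$$
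Rescaling $\varepsilon$ by a constant concludes. ∎

Lemma 5 uses only the oracle property and the fact that each iterate satisfies the earlier cuts. It thus applies to the CP algorithm when all cuts are kept, and that algorithm finds a point with $\phi\le\varepsilon$ and $F\le F^*$ in $O(\varepsilon^{-m/2})$ calls. The next result shows that the IOA algorithm can need almost twice this exponent.

### 4.2 A lower bound with a linear objective

**Theorem 4.** *Let $m\ge5$, $\mu>0$ and $0<\varepsilon<\frac14\min\{1,\mu\}$. There is an instance in $\mathbb R^m$ with a linear objective, satisfying Assumptions 1–3 with $D=3$, $C_F=2$, $R=11$ and $c=1/4$, on which every run of Algorithm 1 with $\mu_k=\mu$ and an exact oracle satisfies*
$$F(\hat x^k)-F^*\ge U_k-F^*\ge\varepsilon\qquad\forall k<\Big(\frac{\sqrt\mu}{4\varepsilon}\Big)^{m-4}.$$

*Proof.* **The instance.** Let $h=\varepsilon^2/\mu<1/16$. A maximal $4\sqrt h$-separated subset of the unit ball of $\mathbb R^{m-4}$ has at least $(4\sqrt h)^{-(m-4)}$ points. Lifting it to a hemisphere gives unit vectors $u_0,\dots,u_n\in\mathbb R^{m-3}$ with
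$$n+1\ge\Big(\frac{\sqrt\mu}{4\varepsilon}\Big)^{m-4},\qquad\langle u_i,u_j\rangle\le1-8h\quad(i\ne j).$$
We write $x=(u,s,t,t')$ and take
$$\mathcal X=\{\|u\|\le1\}\times[0,1]^3,\qquad F(x)=t+t'-\varepsilon s.$$
The function $b(\theta)=h\big(\theta-\frac h{6\theta}\big)$ is increasing and strictly concave on $[1,2]$. For $0\le j\le n$, let
$$\theta_j=2-\frac jn,\qquad h_j=\frac{b(\theta_j)}{\theta_j}\in[0.9h,h],\qquad\zeta_j=1-\frac{h_j}{b'(\theta_j)}\in\Big(0,\frac h3\Big).$$
Both $b(\theta_j)$ and $h_j$ decrease strictly with $j$. For a parameter $\nu\in(0,h/2]$, we define
$$z_j=(u_j,\varepsilon/\mu,0,0),\qquad\hat z_j=(u_j,0,h_j,0),$$
$$a_j(x)=5\varepsilon s+\theta_j(h_j-t)-\tfrac12t'+\nu\big(1-\langle u_j,u\rangle\big).$$
We choose $\nu$ so small that
$$a_j(\hat z_0)\le0\ \ (j\ge0),\qquad a_k(z_\ell)\le a_{\ell+1}(z_\ell)\ \ (\ell<k), \tag{6}$$
$$a_j(\hat z_k)-\zeta_ka_j(z_{k-1})\le-\zeta_ka_k(z_{k-1})\quad(j\ge0,\ k\ge1). \tag{7}$$
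Such a choice exists. The three conditions are equalities when $j=0$, $k=\ell+1$ and $j=k$, respectively, and in all other cases they are strict at $\nu=0$. For (6), strictness follows from the monotonicity of $h_j$ and $b(\theta_j)$. For (7), it holds because the strictly concave function $(1-\zeta_k)b(\theta)-h_k\theta$ is maximized at $\theta_k$.

For $0\le i<n$, we set
$$\bar v_i=a_{i+1}(z_i)\in[5h,8h],\qquad g_i(x)=\bar v_i-1+\langle u_i,u\rangle-10t .$$
We apply Lemma 3 with $\mathcal G=\{g_0,\dots,g_{n-1}\}$ and $\mathcal A=\mathcal G\cup\{a_0,\dots,a_n\}$. The stated constants are valid with $x^S=(0,0,0,1)$. Moreover,
$$g_i(z_i)=\bar v_i,\qquad g_i(z_k)\le0\ \ (k\ne i),\qquad g_i(\hat z_k)\le-h .$$

**Induction.** We show that $(z_k,\hat z_k)$ is the unique master solution at each iteration $k\le n$. Suppose this holds for $\ell<k$. At $z_\ell$ the oracle returned $g_\ell$ and $v_\ell=\bar v_\ell$, so $z_k\in\mathcal O_k$. By (6) and Lemma 3(a), $a_k\le0$ on $\mathcal I_k$.

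We have $\hat z_0\in\mathcal I_0$ by (6). For $k\ge1$, Lemma 3(b) with $\zeta=\zeta_k$ gives $\hat z_k\in\mathcal I_k$. Indeed, its hypothesis for $a_j$ is (7), and for $g_i$ it follows from
$$g_i(\hat z_k)\le-h\le-3\zeta_k\le\zeta_k\big(g_i(z_{k-1})-v_{k-1}\big).$$

The linearizations of the master objective, defined as in the proof of Theorem 2, are
$$A_k(x)=(1-\mu h_k)t+t',\qquad B_k(x)=-2\varepsilon s+(1+\mu h_k)(t-h_k)+t' .$$
Since $\mu h_k<1$, we have $A_k\ge0$ on $\mathcal X$. With $\lambda=(1+\mu h_k)/\theta_k\in(\frac12,2)$,
$$B_k(x)=-\lambda a_k(x)+(5\lambda-2)\varepsilon s+\big(1-\tfrac\lambda2\big)t'+\lambda\nu\big(1-\langle u_k,u\rangle\big).$$
All four terms are non-negative on $\mathcal I_k$, and they vanish together only at $\hat z_k$. By convexity, $(z_k,\hat z_k)$ is optimal, and every optimal pair has $\hat x=\hat z_k$. For fixed $\hat x$ the master objective is strongly convex in $x$, so the solution is unique.

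**The gap.** For $k\le n$, the inequality $a_k\le0$ gives $5\varepsilon s\le2(t+t')$ on $\mathcal I_k$. Hence $U_k\ge0$. The point $(0,1,0,0)$ is feasible, so $F^*\le-\varepsilon$. ∎

At the fixed accuracy $\varepsilon=\frac18\min\{1,\mu\}$, the algorithm may thus need $2^{m-4}$ calls. Regularization avoids this. For $\varepsilon\le C_FD$ and any $\bar x\in\mathcal X$, apply Corollary 1 to $F+\frac{\varepsilon}{2D^2}\|\cdot-\bar x\|^2$ with $\mu_0=\sigma=\varepsilon/D^2$. This changes the objective by at most $\varepsilon/2$ and at most doubles $K$. It yields a feasible $\varepsilon$-optimal point after $O(K^2D^2/\varepsilon^2)$ calls, with an absolute implied constant.

## 5 Conclusion

For a strongly convex objective and a constant proximal parameter, the IOA algorithm has the exact dimension-free rate $k^{-\beta}$, with $\beta=\frac2\pi\arccos\frac\mu{\mu+\sigma}$. The loss relative to the CP algorithm comes from the proximal coupling: a logarithmically decreasing parameter gives feasible iterates at the rate $O(1/k)$, with any $\delta$-oracle. Without strong convexity, the worst-case number of calls is close to the size of an $\varepsilon$-grid of $\mathcal X$, and regularization makes it independent of the dimension.

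The instances of Theorem 2 depend on the horizon and grow in dimension with it, so the strongly convex rate in a fixed dimension remains open. So does the exact exponent between $m-4$ and $m$ in Section 4.

## Appendix A

### A.1 Notations

| Symbol | Description |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Euclidean inner product and norm (Frobenius for matrices) |
| $t^+$ | $\max\{t,0\}$ |
| $\mathbf 1_{\{i\le k\}}$ | $1$ if $i\le k$, and $0$ otherwise |
| $\int f$ | the average $\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$ |
| $z^\alpha$ | principal branch of the complex power |

### A.2 Proof of Lemma 1

(a) Let $\bar x$ minimize $F$ on $\mathcal I_k\subset\mathcal O_k$. The pair $(\bar x,\bar x)$ is feasible for the master problem, so
$$F(x^k)+F(\hat x^k)+\tfrac\mu2\|x^k-\hat x^k\|^2\le2U_k.$$
The claims follow from $F(\hat x^k)\ge U_k$ and $F(x^k)\ge L_k$.

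(b) By (1), $v_k^+\le(1+\delta)\phi(x^k)^+$. Let $\omega=v_k^+/(c+v_k^+)\le v_k^+/c$ and $\bar x=(1-\omega)x^k+\omega x^S$. By convexity, $\phi^{k+1}(\bar x)\le(1-\omega)v_k^+-\omega c=0$. Hence $U_{k+1}\le F(\bar x)\le F(x^k)+\omega C_FD$, which gives the first inequality. The second is trivial if $\phi(x^k)\le0$. Otherwise it follows from
$$(1-\delta)\phi(x^k)\le G(x^k,y^k)-G(x^{k+1},y^k)\le R\|x^{k+1}-x^k\|.$$

(c) The point $x^k$ minimizes the $(\sigma+\mu)$-strongly convex function $F+\frac\mu2\|\cdot-\hat x^k\|^2$ on $\mathcal O_k$. Its value at $x\in\mathcal O_k$ therefore exceeds its value at $x^k$ by at least $\frac{\sigma+\mu}2\|x-x^k\|^2$. Expanding the squares gives (2). Inequality (3) is symmetric.

(d) Minimizing the right side of (2) over $\mathbb R^m$ and using (a), we get
$$F(x^k)-L_k\le\frac{\mu^2}{2\sigma}\|x^k-\hat x^k\|^2\le\frac\mu\sigma\big(U_k-F(x^k)\big).$$
Thus $\Gamma_k\le\kappa(U_k-F(x^k))$, and (b) gives the first claim. For the second, let $\bar x$ minimize $F$ on $\mathcal X$. Every $x\in\mathcal X$ satisfies $\frac\sigma2\|x-\bar x\|^2\le F(x)-F(\bar x)\le C_F\|x-\bar x\|$. Hence $F$ varies by at most $2C_F^2/\sigma\le2K^2/\sigma$ on $\mathcal X$. ∎

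### A.3 Proof of Lemma 2

Since $0<\beta<1$, the binomial series reads $(1-z)^\beta=1-\sum_{s\ge1}p_sz^s$ for $|z|\le1$, with $p_s>0$ and $\sum_sp_s=1$. Hence
$$\psi(\omega):=\sum_{s\ge1}p_s(1-e^{\mathrm is\omega})=(1-e^{\mathrm i\omega})^\beta .$$
Let $\tilde u(\omega)=\sum_ju_je^{-\mathrm ij\omega}$, and define $\tilde w$ likewise. By Parseval's identity,
$$Q_s=\int\Big(\operatorname{Re}(1-e^{\mathrm is\omega})\big(\|\tilde u\|^2+\|\tilde w\|^2\big)-2\rho\operatorname{Re}\big[(1-e^{\mathrm is\omega})\,\tilde w^*\tilde u\big]\Big).$$
Summing with the weights $p_s$, and then using $2|\tilde w^*\tilde u|\le\|\tilde u\|^2+\|\tilde w\|^2$, we obtain
$$\sum_sp_sQ_s\ge\int\big(\operatorname{Re}\psi-\rho|\psi|\big)\big(\|\tilde u\|^2+\|\tilde w\|^2\big).$$

For $0<|\omega|\le\pi$ we have $|\arg\psi|=\beta(\pi-|\omega|)/2$. The function $\omega\mapsto\cos(\beta(\pi-\omega)/2)-\rho$ is concave on $[0,\pi]$. It vanishes at $0$ by the definition of $\beta$, and equals $1-\rho$ at $\pi$. Also, $|\psi|\ge\frac12|1-e^{\mathrm i\omega}|$ and $|\omega|\ge|1-e^{\mathrm i\omega}|$. Therefore
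$$\operatorname{Re}\psi-\rho|\psi|\ge(1-\rho)\frac{|\omega|}\pi|\psi|\ge\frac{1-\rho}{2\pi}|1-e^{\mathrm i\omega}|^2 .$$
Applying Parseval's identity again,
$$\frac{1-\rho}{2\pi}\sum_j\|u_{j+1}-u_j\|^2\le\sum_sp_sQ_s\le B\sum_sp_s\min\{s,N\}.$$

The tail $\sum_{s>t}p_s$ is the coefficient of $z^t$ in $(1-z)^{\beta-1}$. The last sum equals the sum of these tails over $0\le t<N$, which is the coefficient of $z^{N-1}$ in $(1-z)^{\beta-2}$. Thus
$$\sum_sp_s\min\{s,N\}=\prod_{t=1}^{N-1}\Big(1+\frac{1-\beta}t\Big)\le eN^{1-\beta}.$$
The lemma follows from $2\pi e<18$. ∎

### A.4 Proof of Lemma 3

We take $y=((\lambda_a)_{a\in\mathcal A},\tau)$, $G(x,y)=\sum_a\lambda_aa(x)$ and $r=\sqrt2$. The set $\mathcal Y$ is described by
$$\lambda\ge0,\qquad\sum_a\lambda_a=1,\qquad\tau=0,\qquad\sum_{a\notin\mathcal G}\lambda_a\le\tau^2,$$
where each equality is written as two linear inequalities. These constraints force $\lambda$ to be supported on $\mathcal G$. So the functions $G(\cdot,y)$, $y\in\mathcal Y$, are exactly the elements of $\operatorname{conv}\mathcal G$.

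If $W\in\mathcal S$, the linear constraints put the $\lambda$-part of its last column in the unit simplex. Hence $\langle\mathcal Q(\cdot),W\rangle\in\operatorname{conv}\mathcal A$. Conversely, take any $\lambda$ in the unit simplex and add $1$ to the $(\tau,\tau)$ entry of $W_{(\lambda,0)}$. The resulting matrix is positive semidefinite, has trace at most $3$, and satisfies all the relaxed constraints. It represents the function $\sum_a\lambda_aa$. Consequently,
$$\phi^k(x)=\max\{a(x):\ a\in\operatorname{conv}\mathcal A,\ a(x^\ell)\le v_\ell\ \ \forall\ell<k\}.$$
This gives the formula for $\phi^0$ and part (a). The inequality in (b) extends to all $a\in\operatorname{conv}\mathcal A$. Its right side is non-positive for every $a$ admissible in this maximum, so $\phi^k(x)\le0$. ∎

### A.5 Proof of Lemma 4

Let $\alpha=1-\beta$ and $\gamma=\alpha\beta$. Then
$$\rho=\sin\frac{\alpha\pi}2,\qquad\gamma<\alpha,\qquad\alpha+\gamma=1-\beta^2<1,\qquad\beta+\gamma=1-\alpha^2<1 .$$
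The function
$$\chi(z)=\frac{(1-z)^\alpha}{1+(1-z)^\gamma}=\sum_{s\ge0}\chi_sz^s$$
is analytic in the unit disk, continuous on its closure, and has real coefficients. Let $T$ be the $n\times n$ upper triangular matrix with $T_{ij}=\chi_{j-i}$ for $j\ge i$. Put $P=\frac12(T+T^\top)$ and $Z=\frac12(T-T^\top)$.

**Sums over intervals.** Let $\lambda_s=\chi_0+\dots+\chi_s$. Then
$$\sum_s\lambda_sz^s=\frac{\chi(z)}{1-z}=\frac1{(1-z)^\beta+(1-z)^{\beta+\gamma}}.$$
The last denominator is $2$ minus a power series with non-negative coefficients and no constant term. Hence $\lambda_s\ge0$. Let $\mathbf 1_I$ be the indicator vector of an interval $I\subset\{1,\dots,n\}$. Since $(1-1/n)^{n-1}\ge1/e$,
$$\mathbf 1_I^\top P\,\mathbf 1_I=\sum_{s<|I|}\lambda_s\le e\sum_s\lambda_s(1-1/n)^s\le e\,n^\beta. \tag{8}$$

**A positive definite form.** For $p,q\in\mathbb R^n$, let
$$\Phi(p,q)=p^\top Pp-\frac2\rho\,p^\top Zq+\frac{q^\top Pq}{1-\rho^2}.$$
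For $0<|\omega|\le\pi$, write $\zeta=1-e^{\mathrm i\omega}$, $\chi=\chi(e^{\mathrm i\omega})$ and $\theta=|\arg\chi|$. The argument of $1+\zeta^\gamma$ has the sign of $\arg\zeta$, and its modulus is at most $\gamma|\arg\zeta|\le\alpha|\arg\zeta|$. As $|\arg\zeta|=(\pi-|\omega|)/2$, we obtain
$$\frac{\alpha\pi}2-\theta=\frac{\alpha|\omega|}2+|\arg(1+\zeta^\gamma)|>0. \tag{9}$$
In particular, $\operatorname{Re}\chi>0$ and $\sin\theta<\rho$.

With $\tilde p(\omega)=\sum_jp_je^{\mathrm ij\omega}$, we have $p^\top Tq=\int\chi\,\tilde p\,\overline{\tilde q}$. The same formula holds for $P$ and $Z$, with $\chi$ replaced by $\operatorname{Re}\chi$ and $\mathrm i\operatorname{Im}\chi$. Minimizing pointwise over $|\tilde q|$ gives
$$\Phi(p,q)\ge\int\Big(\operatorname{Re}\chi\,|\tilde p|^2-\frac2\rho|\operatorname{Im}\chi|\,|\tilde p|\,|\tilde q|+\frac{\operatorname{Re}\chi}{1-\rho^2}|\tilde q|^2\Big)\ge\int\Psi\,|\tilde p|^2,$$
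where
$$\Psi=|\chi|\,\frac{\rho^2-\sin^2\theta}{\rho^2\cos\theta}\ge|\chi|(\rho-\sin\theta)\ge|\chi|\sqrt{1-\rho^2}\,\Big(\frac{\alpha\pi}2-\theta\Big).$$
The function $\Psi$ is continuous and positive for $0<|\omega|\le\pi$. As $\omega\to0$, we have $|\chi|\sim|\omega|^\alpha$ and $|\arg(1+\zeta^\gamma)|\sim|\omega|^\gamma\sin(\gamma\pi/2)$. By (9), $\Psi$ is thus bounded below by a positive multiple of $|\omega|^{\alpha+\gamma}$. Since $\alpha+\gamma<1$, the constant $M_0=(\int1/\Psi)^{1/2}$ is finite, and it depends only on $\rho$. By the Cauchy–Schwarz inequality,
$$|p_i|\le\int|\tilde p|\le M_0\sqrt{\Phi(p,q)}. \tag{10}$$
If $\Phi(p,q)=0$, then $p=0$ by (10), and then $q=0$ because $\operatorname{Re}\chi>0$. So $\Phi$ is positive definite.

**The vectors.** There is therefore a basis $f_1,\dots,f_n,e_1,\dots,e_n$ of $\mathbb R^{2n}$ with $\|\sum_j(p_jf_j+q_je_j)\|^2=\Phi(p,q)$. Equivalently,
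$$\langle f_i,f_j\rangle=P_{ij},\qquad\langle f_i,e_j\rangle=-\frac{Z_{ij}}\rho,\qquad\langle e_i,e_j\rangle=\frac{P_{ij}}{1-\rho^2}.$$
Put $f'_j=(1-\rho^2)e_j-\rho f_j$. Expanding, and using $Z^\top=-Z$, we find
$$\langle f_i+\rho e_i,f_j\rangle=T_{ij},\qquad\langle f'_i,e_j\rangle=T_{ij},\qquad\langle f'_i,f'_j\rangle=P_{ij}. \tag{11}$$
We define $u_k$ and $w_k$ as the solution of the linear system
$$u_k-\rho w_k=\sum_{j\le k}f_j,\qquad w_k-\rho u_k=-\sum_{j>k}f'_j . \tag{12}$$
The increments are $u_k-u_{k-1}=f_k+\rho e_k$ and $w_k-w_{k-1}=e_k$, which proves (d). Since $T_{ij}=0$ for $i>j$, equations (11) and (12) prove (a).

Let $\xi_i$ be the vector with $\langle\xi_i,\sum_j(p_jf_j+q_je_j)\rangle=p_i$ for all $p,q$. From (12),
$$\langle\xi_i,u_k-\rho w_k\rangle=\mathbf 1_{\{i\le k\}},\qquad\langle\xi_i,w_k-\rho u_k\rangle=\rho\,\big(1-\mathbf 1_{\{i\le k\}}\big).$$
Solving these two equations gives (c).

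Finally, (10) gives $\|\xi_i\|\le M_0$. By (8) and (11), both right sides in (12) have squared norm at most $en^\beta$, so $\|u_k\|,\|w_k\|\le\sqrt{e}\,n^{\beta/2}/(1-\rho)$. This proves (b) with $M=\max\{M_0,\sqrt e/(1-\rho)\}$. ∎

### A.6 Proof of Lemma 5

Since (SIP) is feasible, $\phi\le RD$ on $\mathcal X$. By summing over dyadic ranges, it suffices to show that $\mathcal K=\{k:\eta<\phi(x^k)\le2\eta\}$ has $O(\eta^{-m/2})$ elements whenever $\eta\le RD$.

Let $\xi_k$ be the gradient of $G(\cdot,y^k)$. For $j<k$ in $\mathcal K$,
$$\begin{aligned}\langle\xi_j,x^j-x^k\rangle&=G(x^j,y^j)-G(x^k,y^j)\ge(1-\delta)\eta,\\ \langle\xi_k,x^j-x^k\rangle&=G(x^j,y^k)-G(x^k,y^k)\le2\eta .\end{aligned} \tag{13}$$
In particular, $\langle\xi_j-\xi_k,x^j-x^k\rangle\ge-2\eta$.

We split $\mathcal K$ into $O(\eta^{-m/2})$ classes, in each of which the points $x^k+\xi_k$ are within $\sqrt\eta$ of one another. Within a class,
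$$\|x^j-x^k\|^2+\|\xi_j-\xi_k\|^2\le\eta+4\eta=5\eta .$$
Each class can therefore be split into $O(1)$ groups, in each of which the gradients are within $(1-\delta)\sqrt\eta/5$ of one another.

Fix a group and one of its gradients $\bar\xi$. Replacing $\xi_j$ or $\xi_k$ by $\bar\xi$ changes the inner products in (13) by at most $(1-\delta)\eta/2$. Thus, for all $j<k$ in the group,
$$\tfrac12(1-\delta)\eta\le\langle\bar\xi,x^j\rangle-\langle\bar\xi,x^k\rangle\le3\eta .$$
The group has at most $1+6/(1-\delta)$ elements, which proves the lemma. ∎
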